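# Almost the Identity: How Post-Transformations Set the Capacity of Structured Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield-Fenchel-Young network is specified by two convex functions. One decides what is retrieved, and the other applies a post-transformation to the result. Existing capacity guarantees come from the first. We ask what the second can contribute, and answer this for the structured network that retrieves sums of $k$ out of $N$ patterns in dimension $D$. For Gaussian patterns, storing all such sums with the identity takes $D=(4+o(1))k^2\log(N/k)$, and no post-transformation chosen independently of the patterns improves even the constant. In contrast, if the post-transformation may depend on the patterns and differ from the identity by an $\epsilon$-Lipschitz map, with $\epsilon\le 1/2$, the necessary and sufficient dimension is
$$\Theta\big(\min\{k^2,\;k/\epsilon^2\}\,\log(N/k)\big).$$
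An arbitrarily mild fixed nonlinearity thus turns the quadratic dependence on $k$ into a linear one. The post-transformation that achieves this is explicit, efficiently computable, and the gradient of a convex function, and its energy has no spurious local minima. For large $k$ and $N\ge k^6$, placing the patterns optimally saves at most a factor $O(\log k)$, and only a constant factor when $\epsilon>0$ is fixed.

## 1 Introduction

Hopfield networks store memories as minima of an energy function (Hopfield, 1982), and their modern versions hold exponentially many (Demircigil et al., 2017; Ramsauer et al., 2021). Santos et al. (2025) placed these models in one family, the Hopfield-Fenchel-Young (HFY) networks, which has two distinctive features. **Structured** networks retrieve associations of patterns, such as sums of $k$ of them. A **post-transformation**, such as layer normalization, can be applied after each update while keeping an energy, provided it is the gradient of a convex function.

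These features have been analyzed separately. For single patterns, Santos et al. (2025, §4.6) prove that suitable post-transformations preserve exact retrieval, and their experiments suggest that normalization helps. This leads to a question that, to our knowledge, has not been considered: *can a post-transformation increase the capacity of a structured network, and how far from the identity must it be to do so?*

**Main contributions.** We measure the distance of a map $T$ from the identity by its **distortion** $\epsilon$, the Lipschitz constant of $T-\mathrm{id}$. The answer is governed by
$$K:=\min\{k^2,\;k/\epsilon^2\}.\tag{1}$$

- We construct a post-transformation of small distortion that **cancels cross-talk** for all associations at once. It reuses the pattern matrix and has no further weights (§3).
- We determine the **trade-off between distortion and dimension** for Gaussian patterns, up to absolute constants (§4.1).
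- We prove that the identity is **asymptotically optimal among all pattern-independent maps** (§4.2).
- We prove nearly matching lower bounds for **optimally placed patterns**, with no assumption on norms or margins (§4.3).

Table 1 gives an overview.

| Post-transformation | Patterns | Dimension needed |
|---|---|---|
| Best pattern-independent map | Gaussian | $(4+o(1))k^2\log(N/k)$ |
| Distortion $\epsilon\le 1/2$ | Gaussian | $\Theta(K\log(N/k))$ |
| Distortion $\epsilon\le 1/2$ | Optimal, $N\ge k^6$ | $\Omega(K\log N/\log k)$ and $O(K\log N)$ |
| Fixed distortion in $(0,1/2]$ | Optimal, $N\ge k^6$ | $\Theta(k\log N)$ |
| Any convex gradient | Optimal, $N\ge 3k$ | $2k$ |

*Table 1: Dimension needed to store all $k$-subsets of $N$ patterns.*

**Notation.** The rows of $X\in\mathbb R^{N\times D}$ are the patterns $x_1,\dots,x_N$. For $S\subseteq[N]$, we write $1_S$ for its indicator vector and $x_S:=\sum_{i\in S}x_i$. Unmarked norms are Euclidean for vectors and spectral for matrices. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. *Gaussian patterns* are independent draws from $\mathcal N(0,I/D)$.

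## 2 Background

### 2.1 Structured HFY networks

Let $2\le k<N$, let $P$ be the convex hull of $\{1_S:|S|=k\}$, and let $\Omega(y)=\frac12\|y\|^2$ with domain $P$. Then $\mathrm{SparseMAP}=\nabla\Omega^*$ is the Euclidean projection onto $P$ (Niculae et al., 2018). Given a convex function $\Psi$ and $\beta>0$, the $k$-subsets network of Santos et al. (2025) has the energy and update rule
$$E(q)=\Psi(q)-\beta^{-1}\Omega^*(\beta Xq),\qquad q\mapsto T\big(X^\top\mathrm{SparseMAP}(\beta Xq)\big),\tag{2}$$
where $T=\nabla\Psi^*$ is the post-transformation. The optimality condition for a projection gives
$$\mathrm{SparseMAP}(\theta)=1_S\iff\theta_i-\theta_j\ge1\ \text{ for all } i\in S,\ j\notin S.\tag{3}$$

### 2.2 Storage and distortion

> **Definition 1 (Storage).** The pair $(X,T)$ *stores all $k$-subsets* if $\langle T(x_S),x_i-x_j\rangle>0$ whenever $|S|=k$, $i\in S$ and $j\notin S$.

By (3), this says that for large $\beta$ the state $T(x_S)$ makes SparseMAP return exactly $1_S$. The network then recovers $x_S$ exactly, and $T(x_S)$ is a fixed point. We do not require $T(x_S)=x_S$, since that would make the condition the same as for the identity.

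> **Definition 2 (Distortion).** A map $T:\mathbb R^D\to\mathbb R^D$ has *distortion* $\epsilon$ if $\|T(z)-T(z')-(z-z')\|\le\epsilon\|z-z'\|$ for all $z,z'$.

If $\Psi$ is smooth and strongly convex with condition number $\kappa$, a positive multiple of $\nabla\Psi^*$ has distortion $(\kappa-1)/(\kappa+1)$. Positive multiples do not affect storage. Both definitions are also unchanged when $(X,T)$ is replaced by $(\lambda X,\lambda T(\cdot/\lambda))$ with $\lambda>0$.

Our lower bounds for maps of small distortion rest on the following observation. It does not require $T$ to be a gradient.

> **Proposition 3 (Swap inequality).** If $(X,T)$ stores all $k$-subsets and $T$ has distortion $\epsilon\le1/2$, then for $|S|=k$, $i\in S$ and $j\notin S$,
> $$0<\langle T(x_S),x_i-x_j\rangle<\tfrac32\|x_i-x_j\|^2.$$

*Proof.* Put $u=x_i-x_j$. Storage of the set obtained by swapping $i$ for $j$ gives $\langle T(x_S-u),u\rangle<0$. The claim follows because $T$ is $\frac32$-Lipschitz. ∎

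## 3 A Post-Transformation That Cancels Cross-Talk

### 3.1 Definition

Let $H:=I-XX^\top$, and let $\delta_m:=\max_{|J|\le m}\|H_{JJ}\|$ be the restricted isometry constant of the patterns (Candès and Tao, 2005).

The query $x_S$ produces the scores $1_S-H1_S$. When $\delta_{2k}$ is a small constant, the cross-talk $H1_S$ can have entries of order $\sqrt k$, which ruin the ranking. However, only $O(k)$ entries can be large, so we may hope to cancel them by adding a sparse combination of patterns to the query. The difficulty is that this correction must be computed from $x_S$, vary slowly with it, and be a gradient.

We give each pattern two units, one to identify $S$ and one to compute the correction, and derive both from a single potential. Let $g$ be the odd $C^1$ function whose derivative equals $1$ on $[0,\frac14]$, falls linearly to $-1$ at $\frac12$, rises linearly to $0$ at $1$, and vanishes afterwards. Then $g(t)=t$ for $|t|\le\frac14$, and $g(1)=g'(1)=0$. Define
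$$\varphi(s,t):=st-g(s)g(t).$$
Given $z\in\mathbb R^D$ and $\eta>0$, start from $w=y=0\in\mathbb R^N$ and iterate
$$s\leftarrow Xz+Hy,\qquad t\leftarrow H(w+y/\eta),\qquad (w_i,y_i)\leftarrow\nabla\varphi(s_i,t_i)\quad(i\in[N]).\tag{4}$$

### 3.2 Properties: convexity, exact retrieval, and absence of spurious minima

The next result, proved in Appendix A.1, turns (4) into a valid post-transformation.

> **Proposition 4 (Cross-talk cancellation).** Let $0<\epsilon\le1/2$ and $\eta=\epsilon/160$, and assume $\delta_{4096k}\le\eta/40$. For $\|z\|\le4\sqrt k$, iteration (4) converges to a limit $(w(z),y(z))$, and each step divides the error by at least $4$. Moreover, there is a convex $\Psi$ whose post-transformation $T=\nabla\Psi^*$ satisfies:
> 1. $T$ has distortion $\epsilon$ on all of $\mathbb R^D$.
> 2. $T(z)=z+\eta X^\top w(z)$ for $\|z\|\le2\sqrt k$.
> 3. Whenever $|S|\le k$, we have $\langle T(x_S),x_i\rangle=1$ for $i\in S$ and $|\langle T(x_S),x_j\rangle|\le\eta$ for $j\notin S$.

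Every input that $T$ receives in (2) has norm below $2\sqrt k$, so item 2 always applies. Evaluating $T$ to accuracy $\tau$ costs $O(ND\log(k/\tau))$ operations. The local minima of the energy can also be described completely, as we show in Appendix A.2.

> **Proposition 5 (Energy landscape).** In the setting of Proposition 4, let $\beta\ge3$. The local minima of $E$ are exactly the $\binom Nk$ distinct points $T(x_S)$ with $|S|=k$. Every query within distance $1/4$ of one of them reaches it in one iteration.

The one-step guarantee carries over to any structured set of $k$-subsets, such as spanning trees or perfect matchings with one pattern per edge. Indeed, if the projection onto $P$ lies in a smaller polytope, it is also the projection onto that polytope.

## 4 Storage Capacity

### 4.1 Random patterns

Our main result, proved in Appendix A.3, shows that the better of this construction and the identity is optimal up to constants at every distortion $\epsilon\le1/2$.

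> **Proposition 6 (Distortion–dimension trade-off).** Let $k\ge2$, $N\ge Ck$ and $0\le\epsilon\le1/2$, and let $K$ be as in (1). For Gaussian patterns, each statement below holds with probability at least $1-4(k/N)^{ck}$.
> 1. If $D\ge CK\log(N/k)$, some post-transformation $\nabla\Psi^*$ of distortion $\epsilon$ stores all $k$-subsets.
> 2. If $D\le cK\log(N/k)$, no map of distortion $\epsilon$ does, even if it is chosen after seeing the patterns.

At the threshold, the number of stored associations is therefore
$$\binom Nk=\exp\Big(\Theta\big((k^{-1}+\epsilon^2)D\big)\Big).$$
The term $k^{-1}$ is what the identity provides, and the term $\epsilon^2$ is the contribution of the post-transformation. For example, with $N=2D$ patterns, the identity supports $k=\Theta(\sqrt{D/\log D})$ and $\exp(\Theta(\sqrt{D\log D}))$ associations. Any fixed distortion in $(0,1/2]$ supports $k=\Theta(D)$ and $\exp(\Theta(D))$ associations.

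### 4.2 Pattern-independent post-transformations

Iteration (4) uses $X$. The next result, proved in Appendix A.4, shows that such dependence is unavoidable.

> **Proposition 7 (Optimality of the identity).** Fix $0<\gamma<4$, and let $k\to\infty$ and $N/k\to\infty$, with Gaussian patterns.
> 1. If $D\ge(4+\gamma)k^2\log(N/k)$, the identity stores all $k$-subsets with probability tending to $1$.
> 2. If $D\le(4-\gamma)k^2\log(N/k)$, then $(X,T)$ stores all $k$-subsets with probability tending to $0$, uniformly over all deterministic Borel maps $T$.

Item 2 assumes neither continuity nor convexity. It covers $\tanh$, the sign function, $\ell_2$-normalization, layer normalization, and any neural network whose weights are independent of the patterns.

### 4.3 Optimally placed patterns

Carefully placed patterns might do better than random ones, for instance by using many length scales and very small margins. Appendix A.5 shows that the possible gain is small.

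> **Proposition 8 (Lower bound for arbitrary patterns).** Let $k\ge C$, $N\ge k^6$ and $0\le\epsilon\le1/2$. If $(X,T)$ stores all $k$-subsets and $T$ has distortion $\epsilon$, then
> $$D\ge c\,\max\{k,\;K/\log k\}\,\log N.$$

This matches Proposition 6 up to a factor $O(\log k)$, and up to a constant for fixed $\epsilon>0$. The case $\epsilon=0$ also applies to $\ell_2$-normalization, layer normalization with scalar gain and no bias, and the hetero-associative maps of Santos et al. (2025). Each of these returns a positive multiple of $Az$ for a fixed positive semidefinite $A$, so it has the same storage condition as $(XA^{1/2},\mathrm{id})$.

The factor $\log k$ cannot be removed in general, by a classical construction (Kautz and Singleton, 1964). Take a prime $p\in(5k,10k]$ and the normalized indicators of the graphs of polynomials of degree at most $5$ over $\mathbb F_p$. These are more than $k^6$ unit vectors in dimension $p^2\le100k^2$, with pairwise inner products in $[0,5/p]$. Members of a $k$-subset score at least $1$ and all other patterns score less, so the identity stores all $k$-subsets.

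### 4.4 Unrestricted post-transformations

Without a bound on the conditioning of $\Psi$, the dependence on $N$ disappears. The dimension $2k$ is known for freely chosen queries (Alon et al., 1985; Wang et al., 2026). Appendix A.6 checks that requiring an energy costs nothing more.

> **Proposition 9 (Unrestricted case).** For $N\ge3k$, the least $D$ for which some pair $(X,\nabla\Psi^*)$ stores all $k$-subsets is $2k$.

## 5 Related Work

Structured Hopfield networks are due to Santos et al. (2024), and general post-transformations in this framework to Santos et al. (2025). Their structured guarantee is a sufficient separation condition for $T=\mathrm{id}$. The pseudo-inverse rule (Personnaz et al., 1985) removes cross-talk linearly when the patterns are linearly independent, and Proposition 4 can be seen as a nonlinear counterpart for $N\gg D$. Shafiei Kafraj et al. (2026) also store combinations of basic memories, in a regime with more visible than hidden units.

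The closest results concern the two ends of our trade-off. Compressed sensing recovers sparse vectors from $O(k\log(N/k))$ measurements with an unrestricted decoder (Candès and Tao, 2005; Donoho, 2006). Garg et al. (2026) show that linear readout, even followed by fixed thresholds, needs dimension $\Omega(k^2\log(N/k)/\log k)$ for large $N$. In top-$k$ retrieval (Weller et al., 2025), Bangachev et al. (2026) show that $\Theta(k\log(N/k))$ dimensions are necessary and sufficient for margins of optimal order when each query is chosen freely. For centroid queries, Wang et al. (2026) leave a gap between $\Omega(k)$ and $O(k^2\log N)$. For inner-product scores, Proposition 8 with $\epsilon=0$ closes it up to $\log k$ in the stated range. None of these works treats the range between linear and unrestricted maps. Our results show that the dimension attained by free large-margin queries is already attained by one convex gradient map close to the identity.

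Several proofs build on known ideas. The contraction argument for (4) follows the analysis of iterative hard thresholding (Blumensath and Davies, 2009). Correcting the few large scores repeatedly is how Candès and Tao (2005) construct a dual certificate for one support. The new ingredient is the potential $\varphi$, which makes the certificates for all supports values of a single gradient map. In Appendix A.5, the combination of an independent set with the rank bound of Alon (2003) follows Garg et al. (2026). The determinant argument is the one used to bound eluder dimension (Russo and Van Roy, 2013), and packing sums over nearly disjoint supports is standard (Foucart et al., 2010; Bangachev et al., 2026).

## 6 Conclusions

For random patterns, a fixed post-transformation adds no capacity to a $k$-subsets network, to first order. One that is adapted to the patterns begins to change the order of the capacity at distortion $k^{-1/2}$, and reaches the compressed sensing rate at any fixed distortion.

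Our constants are large, and we have not tested the construction empirically. For optimally placed patterns, three questions remain open: the exact logarithmic factor for small $\epsilon$, the transition to dimension $2k$ as the condition number grows, and the capacity of coordinatewise activations such as $\tanh$.

## Appendix A. Proofs of Main Text

### A.1 Proof of Proposition 4

We have $|g|\le\frac5{16}$, $|g'|\le1$, and $|g''|\le8$ almost everywhere. The Hessian of $\varphi$ thus has diagonal entries bounded by $\frac52$ and off-diagonal entries bounded by $2$, so $\nabla\varphi$ is $5$-Lipschitz. It vanishes on $[-\frac14,\frac14]^2$.

Set $\rho=4\sqrt k$, $m=64\rho^2=1024k$ and $\delta=\delta_{4m}$. Write $v=[w,y]\in\mathbb R^{N\times2}$ and
$$F(z,v):=[Xz,0]+HvB,\qquad B:=\begin{pmatrix}0&1\\1&1/\eta\end{pmatrix}.$$
One step of (4) is $\Phi_z(v):=\nabla\varphi(F(z,v))$, applied row by row. For $|J|,|J'|\le2m$, we have
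$$\|X_J\|\le\sqrt{1+\delta}\le1.1,\qquad\|H_{JJ'}\|\,\|B\|\le\delta\cdot2/\eta\le\tfrac1{20}.\tag{5}$$

**Convergence.** Let $\mathcal V$ be the closed set of matrices $v$ with at most $m$ nonzero rows and $\|v\|_F\le10\rho$. For $\|z\|\le\rho$ and $v\in\mathcal V$, (5) gives $\|F(z,v)_J\|_F\le2\rho$ whenever $|J|\le m$. Since $m/16=4\rho^2$, fewer than $m$ rows of $F(z,v)$ have norm above $\frac14$. All other rows are mapped to zero. Hence $\Phi_z(v)$ has at most $m$ nonzero rows and norm at most $5\cdot2\rho$, so it lies in $\mathcal V$.

Now let $v,v'\in\mathcal V$ and $\|z\|,\|z'\|\le\rho$. Apply (5) with $J$ the union of the supports of the two outputs and $J'$ the support of $v-v'$. This gives
$$\|\Phi_z(v)-\Phi_{z'}(v')\|_F\le6\|z-z'\|+\tfrac14\|v-v'\|_F.$$
So $\Phi_z$ has a unique fixed point $v(z)$ in $\mathcal V$, and the iteration converges to it at the stated rate. Also $v(0)=0$ and $\|v(z)-v(z')\|_F\le8\|z-z'\|$. By (5), the map $z\mapsto X^\top w(z)$ is $9$-Lipschitz.

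**The correction is a gradient.** With $v=v(z)$ and $F=F(z,v)$, define
$$h(z):=\sum_i\varphi(F_i)-\tfrac12\langle v,HvB\rangle.$$
The map $v\mapsto HvB$ is self-adjoint because $H$ and $B$ are symmetric. Let primes denote values at $z'$. Since $\nabla\varphi(F_i)=v_i$ and $v(\cdot)$ is Lipschitz,
$$\begin{aligned}h(z')-h(z)&=\langle v,F'-F\rangle-\langle v,H(v'-v)B\rangle+O(\|z'-z\|^2)\\&=\langle w,X(z'-z)\rangle+O(\|z'-z\|^2).\end{aligned}$$
Thus $\nabla h(z)=X^\top w(z)$. As $h(0)=0$, we have $\|\nabla h\|\le9\rho$ and $|h|\le\frac92\rho^2$ on the ball of radius $\rho$.

**Items 1 and 2.** Put $r=\|z\|/\rho$. Let $\chi(z)$ equal $1$, $1-8(r-\frac12)^2$, $8(1-r)^2$ and $0$ on the successive intervals with breakpoints $r=\frac12,\frac34,1$. Then $\|\nabla\chi\|\le4/\rho$, and $\|\nabla^2\chi\|\le16/\rho^2$ almost everywhere. By the product rule, $\chi h$, extended by zero, has a gradient with Lipschitz constant at most $9+72+72<160$.

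Let $f(z):=\frac12\|z\|^2+\eta\chi(z)h(z)$. Then $T=\nabla f$ has distortion $\epsilon$, and so $f$ is $(1-\epsilon)$-strongly convex. Take $\Psi=f^*$, so that $\Psi^*=f$. Item 2 holds because $\chi=1$ for $\|z\|\le2\sqrt k$.

**Item 3.** Let $z=x_S$, so $\|z\|\le1.1\sqrt k$. If $y=1_S$, then $s=XX^\top1_S+H1_S=1_S$. Since $g(0)=g(1)=0$, the updated value of $y_i$ is $s_i-g(s_i)g'(t_i)=s_i$, whatever $t_i$ is. The nonempty closed set $\{v\in\mathcal V:y=1_S\}$ is therefore invariant under $\Phi_z$, and so contains the fixed point. At that point,
$$XT(x_S)=(I-H)(1_S+\eta w)=1_S+\eta(w-t),\qquad w_i-t_i=-g'(s_i)g(t_i).$$
The last quantity vanishes for $i\in S$ and has absolute value at most $\frac5{16}$ otherwise. ∎

### A.2 Proof of Proposition 5

For $i\ne j$, we have $2(1-\delta)\le\|x_i-x_j\|^2\le2(1+\delta)$. If $\|q-T(x_S)\|\le\frac14$, then for $i\in S$ and $j\notin S$,
$$\langle q,x_i-x_j\rangle\ge1-\eta-\tfrac38\ge1/\beta.$$
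By (3), SparseMAP returns $1_S$. This proves one-step retrieval and shows that the points $T(x_S)$ are distinct. On this ball, $E(q)=\Psi(q)-\langle x_S,q\rangle+\text{const}$, which is minimized at $T(x_S)$.

Conversely, write $E(q)=\min_{y\in P}\mathcal L(q,y)$, where
$$\mathcal L(q,y)=\tfrac1{2\beta}\|y\|^2-y^\top Xq+\Psi(q).$$
Minimizing over $q$ instead gives $G(y)=\frac1{2\beta}\|y\|^2-f(X^\top y)$, attained only at $q=T(X^\top y)$.

Let $q$ be a local minimum of $E$, and let $y$ attain $E(q)$. Then $q$ is a local minimum of the convex function $\mathcal L(\cdot,y)$, so $q=T(X^\top y)$. For $y'\in P$ near $y$, continuity of $T$ gives
$$G(y')\ge E(T(X^\top y'))\ge E(q)=G(y).$$
If $y$ is not a vertex, it has two fractional coordinates $i,j$ and can move both ways along $e_i-e_j$. Along this line $G$ is strictly concave, since $2/\beta<2(1-\epsilon)(1-\delta)$. This contradicts local minimality, so $y=1_S$ for some $S$. ∎

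### A.3 Proof of Proposition 6

**Item 1.** For $m\le N$ and $\delta,p\in(0,1)$, Gaussian patterns satisfy $\delta_m\le\delta$ with probability at least $1-p$ whenever
$$D\ge C\delta^{-2}\big(m\log(eN/m)+\log(2/p)\big)$$
(Foucart and Rauhut, 2013, Theorem 9.2). Take $p=(k/N)^k$.

If $\epsilon>k^{-1/2}$, use $m=\min\{4096k,N\}$ and $\delta=\epsilon/6400$, and apply Proposition 4. Otherwise use $m=k+1$ and $\delta=1/(4\sqrt k)$. Then $\|H1_S\|_\infty\le\delta\sqrt k=\frac14$, so the identity stores all $k$-subsets. In both cases $k/\delta^2=O(K)$.

**Item 2.** Rescale so that $x_i\sim\mathcal N(0,I)$. Put $L=\log(N/k)$, and assume $D\le D_0:=KL/500$. Condition on $u=x_1-x_2$, and let $\hat u=u/\|u\|$. The variables $\xi_j=\langle x_j,\hat u\rangle$, $j\ge3$, are independent standard Gaussians.

With $\theta=\sqrt{L/2}$, we have $\Pr(\xi_j\ge\theta)\ge ce^{-\theta^2}=c\sqrt{k/N}$. By a Chernoff bound, except with probability $2e^{-c\sqrt{Nk}}$, there are $(k-1)$-sets $R,R'$ with $\xi_j\ge\theta$ on $R$ and $\xi_j\le-\theta$ on $R'$. Choose them using only the $\xi_j$. Then
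$$x_R-x_{R'}=a\hat u+b,\qquad a\ge k\theta,\qquad b\sim\mathcal N\big(0,\,2(k-1)(I-\hat u\hat u^\top)\big).$$
By Gaussian concentration, $\|u\|\le2\sqrt{2D_0}$ and $\|b\|\le2\sqrt{2kD_0}$, except with probability $2e^{-D_0/2}$.

Suppose these events hold and a map $T$ of distortion $\epsilon$ stores all $k$-subsets. Proposition 3, applied to $R\cup\{1\}$ and $R'\cup\{1\}$, gives
$$\langle T(x_1+x_R)-T(x_1+x_{R'}),\hat u\rangle\le\tfrac32\|u\|.$$
Hence $a\le\frac32\|u\|+\epsilon(a+\|b\|)$, and so
$$k\theta\le3\|u\|+2\epsilon\|b\|\le15\max\{1,\epsilon\sqrt k\}\sqrt{D_0}.$$
Squaring gives $KL\le450D_0$, a contradiction. The failure probability has the stated form because $\sqrt{Nk}\ge kL$ and $K\ge k$. ∎

### A.4 Proof of Proposition 7

Rescale so that $x_i\sim\mathcal N(0,I)$, and put $L=\log(N/k)$. Note that $\log N=o(kL)$.

**Item 1.** Since $\log N=o(D)$, with probability $1-o(1)$ all pairs $i\ne j$ satisfy
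$$\langle x_i,x_i-x_j\rangle=(1+o(1))D,\qquad\|x_i-x_j\|^2=(2+o(1))D.$$
For a $(k-1)$-set $R$ avoiding $i$ and $j$, the variable $\langle x_R,x_i-x_j\rangle/\|x_i-x_j\|$ is $\mathcal N(0,k-1)$. There are at most $N^2(eN/k)^k=e^{(1+o(1))kL}$ such variables. With probability $1-o(1)$, all of them exceed $-(1+o(1))k\sqrt{2L}$. Every score gap is then at least $(1-o(1))D-(2+o(1))k\sqrt{DL}$, which is positive.

**Item 2.** We will find an association that contains pattern 1 but whose distribution is nearly symmetric between patterns 1 and 2.

Condition on $x_1,x_2$, and write them as $\bar x+d\hat u$ and $\bar x-d\hat u$, with $\|\hat u\|=1$ and $d>0$. With probability $1-o(1)$, the number $\theta:=d/(k-2)$ satisfies $\theta^2\le(2-\gamma/3)L$. Assume this, and define
$$\nu:=\mathcal N\big(\bar x,\ \hat u\hat u^\top+(k-1)(I-\hat u\hat u^\top)\big),\qquad A:=\{z:\langle T(z),\hat u\rangle\le0\}.$$
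Exchanging the labels 1 and 2 reverses $\hat u$ and preserves $\nu$, so we may assume $\nu(A)\ge\frac12$. Storage fails if $x_1+x_R\in A$ for some $(k-1)$-set $R\subseteq\{3,\dots,N\}$.

Fix an integer $r$, and form $r$ disjoint pools of $\lfloor(N-2)/r\rfloor$ indices from $\{3,\dots,N\}$. In a given pool, set aside one index $j_0$ and reveal $\xi_j=\langle x_j,\hat u\rangle$ for the others. The expected number of revealed values in each of $[-\theta-1,-\theta)$ and $[-\theta,-\theta+1]$ is at least
$$(c/r)\,k\,e^{L-(\theta+1)^2/2}\gg k.$$
So with probability $1-o(1)$, each interval contains at least $k$ values.

Choose $k-2$ indices one at a time. Use the first interval when the running sum of $\xi_j+\theta$ is nonnegative, and the second otherwise. The running sum stays in $[-1,1]$. Call its final value $b$, and let $R$ consist of the chosen indices and $j_0$.

Given the revealed values, $x_1+x_R$ has the law $\nu_b$ obtained by shifting $\nu$ by $b\hat u$. The likelihood ratio $d\nu/d\nu_b$ has second moment $e^{b^2}$ under $\nu_b$, so Cauchy–Schwarz gives
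$$\nu_b(A)\ge e^{-b^2}\nu(A)^2\ge\tfrac1{4e}>\tfrac1{11}.$$
The pools are independent given $x_1,x_2$. The probability of storage is thus at most $(10/11)^r+o(1)$, uniformly in $T$. Since $r$ is arbitrary, the claim follows. ∎

### A.5 Proof of Proposition 8

We may assume $D\le k^2\log N$, so that $N\ge3D+2k$. The patterns are distinct by Proposition 3. We first find many disjoint pairs of patterns at comparable distances, and then bound their number in two ways.

**Step 1: there are few length scales.** Fix a pattern $x_o$ and let $\Lambda=32$. We claim that there are no other patterns, labeled $x_0,\dots,x_{3D}$, whose differences $v_t=x_t-x_o$ satisfy $\|v_{t+1}\|\ge\Lambda\|v_t\|$ for all $t$.

Suppose there are. Let $z$ be the sum of $x_o$ and $k-2$ further patterns. For $t\ge1$, define
$$a_t=\frac{T(z+x_t)-T(z+x_0)}{\|v_t\|},\qquad b_t=\frac{v_t}{\|v_t\|}.$$
The distortion bound gives $\|a_t-b_t\|\le\frac12+\frac3{2\Lambda}\le0.55$. Thus $\langle a_t,b_t\rangle\ge0.45$ and $\|a_t\|\le1.55$. For $1\le s<t$, both subsets defining $a_t$ contain $o$ and omit $s$. Proposition 3 therefore gives $|\langle a_t,b_s\rangle|\le\frac32\Lambda^{s-t}$.

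Let $V_t=I+\Lambda^2\sum_{1\le s<t}b_sb_s^\top$. These estimates imply $a_t^\top V_ta_t\le5$. By Cauchy–Schwarz, $b_t^\top V_t^{-1}b_t\ge0.45^2/5\ge1/25$. Hence
$$\det V_{t+1}/\det V_t=1+\Lambda^2b_t^\top V_t^{-1}b_t\ge\Lambda.$$
Bounding the determinant by the trace yields $\Lambda^{3D}\le\det V_{3D+1}\le(1+3\Lambda^2)^D$, which is false. This proves the claim.

By greedy selection, the distances from $x_o$ to the other patterns are covered by at most $3D$ intervals of the form $[r,32r)$.

**Step 2: many pairs share a scale.** Let $r_0>0$ be the smallest radius of a closed ball that is centered at a pattern and contains at least $h=\lceil N/2\rceil$ patterns. Let $x_o$ be its center. Call the $h$ patterns nearest to $x_o$ *inner*, and the others *outer*.

By Step 1, the outer patterns occupy at most $18D$ of the shells $2^jr_0\le\|x-x_o\|<2^{j+1}r_0$, $j\ge0$. One shell therefore contains $n'\ge N/(54D)$ of them.

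- If $j\ge1$, pair these with distinct inner patterns. The distances within pairs lie between $(2^j-1)r_0$ and $(2^{j+1}+1)r_0$.
- If $j=0$, consider them together with the inner patterns, and take a maximal family of disjoint pairs at distance at least $r_0$. All distances are at most $4r_0$. The unpaired patterns are mutually closer than $r_0$, so there are fewer than $h$ of them. Hence there are at least $n'/2$ pairs.

After rescaling, we have $n$ disjoint pairs whose difference vectors $u_1,\dots,u_n$ satisfy
$$1\le\|u_a\|\le5,\qquad n\ge N/(108D)\ge kN^{1/3}.$$
The last inequality uses $D\le k^2\log N$, $N\ge k^6$ and $k\ge C$.

**Step 3: signed sums.** Let $\sigma\in\{0,\pm1\}^n$ have support of size $\|\sigma\|_0\le k$, and put $u_\sigma=\sum_a\sigma_au_a$. Taking opposite endpoints of these pairs and padding with common patterns gives $k$-sets $S,S'$ with $x_S-x_{S'}=u_\sigma$.

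Let $p=T(x_S)-T(x_{S'})$. Then $\|p-u_\sigma\|\le\epsilon\|u_\sigma\|$, and Proposition 3 gives $0<\sigma_a\langle p,u_a\rangle<3\|u_a\|^2$ on the support of $\sigma$. Summing the upper bounds gives $\frac12\|u_\sigma\|^2\le\langle p,u_\sigma\rangle\le75\|\sigma\|_0$. Summing the lower bounds gives $\langle p,u_{\sigma'}\rangle\ge0$ for every $\sigma'$ obtained from $\sigma$ by setting some entries to zero. Therefore
$$\|u_\sigma\|\le13\sqrt{\|\sigma\|_0},\qquad\langle u_\sigma,u_{\sigma'}\rangle\ge-\epsilon\|u_\sigma\|\,\|u_{\sigma'}\|.\tag{6}$$

**Step 4: $D\ge cK\log N/\log k$.** Let $\hat u_a=u_a/\|u_a\|$. Fix $a$ and a set $J$ of $k-1$ other indices. Apply (6) with $\sigma_a=1$, with signs on $J$ such that $\sigma_b\langle u_a,u_b\rangle\le0$, and with $\sigma'=e_a$. This gives
$$\sum_{b\in J}|\langle\hat u_a,\hat u_b\rangle|\le5+13\epsilon\sqrt k\le18k/\sqrt K.$$
So fewer than $k-1$ indices $b\ne a$ have $|\langle\hat u_a,\hat u_b\rangle|>\mu:=36/\sqrt K$. We can thus greedily select $n_0\ge n/k\ge N^{1/3}$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.

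Alon (2003, Theorem 9.3) proves that an $n_0\times n_0$ matrix with unit diagonal and off-diagonal entries bounded in absolute value by $\mu\in(n_0^{-1/2},\frac12)$ has rank at least $c\log n_0/(\mu^2\log(1/\mu))$. The condition on $\mu$ holds because $n_0\ge k^2$ and $k\ge C$. Applying this to the Gram matrix, with $\log(1/\mu)\le\log k$, gives the bound.

**Step 5: $D\ge ck\log N$.** Put $m=\lfloor k/3\rfloor$, $\tau=10^{-6}$ and $\ell=\lceil\tau m\rceil$. The fraction of $m$-subsets of $[n]$ that meet a given one in at least $\ell$ elements is at most $(m^2/n)^\ell\le N^{-\ell/6}$. There is therefore a family of at least $N^{\tau m/6}$ such subsets with pairwise intersections of size at most $\tau m$.

For each subset, choose signs such that its signed sum has norm at least $\sqrt m$. This is possible by averaging over signs. By (6), all these sums lie in a ball of radius $13\sqrt m$, which can be covered by $C^D$ sets of diameter $\sqrt m/20$.

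Suppose one covering set contains three of the sums, and call one of them $v$. From each of the three, delete the indices shared with the other two. By (6), this moves each sum by at most $13\sqrt{2\tau m}\le\sqrt m/20$. We obtain disjointly supported $\sigma^1,\sigma^2,\sigma^3$ with $\|u_{\sigma^j}-v\|\le\|v\|/10$.

Take $\sigma=\sigma^1+\sigma^2-\sigma^3$ and $\sigma'=-\sigma^3$. The angle between $u_\sigma$ and $-u_{\sigma'}$ is at most $\arcsin0.3+\arcsin0.1<\pi/3$. This contradicts (6), as $\epsilon\le\frac12$. Hence $N^{\tau m/6}\le2C^D$, which gives the bound. ∎

### A.6 Proof of Proposition 9

Let $x_i=(i,i^2,\dots,i^{2k})$, and let $q_S$ list the nonconstant coefficients of the polynomial $-\prod_{i\in S}(t-i)^2$. Then $\langle q_S,x_i-x_j\rangle\ge1$ for $i\in S$ and $j\notin S$. Consequently $\langle q_S,x_{S'}-x_S\rangle\le-1$ for every other $k$-set $S'$. The convex function
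$$\Psi^*(z)=\tfrac12\|z\|^2+\tfrac\lambda2\sum_{|S|=k}\big(1+\langle q_S,z-x_S\rangle\big)_+^2$$
has $\nabla\Psi^*(x_S)=x_S+\lambda q_S$. For large $\lambda$, it stores all $k$-subsets.

If $D<2k$, Radon's theorem splits any $2k+1$ patterns into two nonempty groups whose convex hulls intersect. Since $N\ge3k$, the smaller group extends to a $k$-set that avoids the larger one. No linear functional strictly separates this set from its complement, so it cannot be stored. ∎
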